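\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\begin{titlepage}
\begin{center}
{\LARGE\bf Approximation Properties of Restricted\\[2mm] Crew Scheduling Problems on a Fixed Network}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3in}

Abstract:

Periodic crew scheduling with a home-base and limits on leg-count and duration is analyzed in the worst case. The number of airports and the leg limit are fixed, while the number $N$ of flights grows. For feasible schedules, three regimes are found. Without the duration limit, the optimal waiting-time can be reached in polynomial time to within a bounded number of periods. With the duration limit and a bounded number of distinct flight-times, there is an efficient approximation scheme. In polynomial time it makes both the number of uncovered flights and the excess waiting-time $O(N/\log^a N)$, for some $a>0$. Under the exponential time hypothesis this cannot in general be improved to $o(N/\log^2N)$. With arbitrary flight-times, it is NP-hard to cover all but a certain fixed fraction of the flights. This holds with three airports and three legs, even when the restrictions cost no waiting-time at all.
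\end{titlepage}

\section{Introduction}

In airline crew scheduling, a periodic set of flights is to be divided among crews with as little waiting as possible. Lagerholm, Peterson and S\"oderberg \cite{Potts,long} singled out three global restrictions as the source of its difficulty. Every crew must return to a home-base, within a given number of legs, and within a given time. In ref.~\cite{LPS} they analyzed what remains when these are dropped. The problem then splits into local problems, with an energy spectrum quantized in periods and a highly degenerate ground-state. Their aim was to estimate the difficulty of the restricted problem.

Known complexity results do not settle this question for a busy network. Exact optimization is NP-hard under a duration limit \cite{FMT}, and under a limit on the number of jobs per crew \cite{BJ}; see ref.~\cite{MPT} for the related aircraft routing problem. Such results leave open whether an efficient algorithm must lose one crew or a finite fraction of all crews.

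Here we answer this for a fixed number of airports and a fixed leg limit, so that all the complexity lies in the times of the $N$ flights. The {\em error} of an algorithm on a feasible schedule bounds both the number of flights it leaves uncovered and its excess waiting-time. The rotations it returns must obey the restrictions exactly. For polynomial algorithms we prove the following.
\begin{itemize}
\item Without a duration limit, the error can be made $O(1)$, with every flight covered (Theorem~\ref{T1}).
\item With a duration limit and at most $K$ distinct flight-times, $K$ fixed, the error can be made $O(N/\log^aN)$ (Theorem~\ref{T2}). This includes the case of one flight-time per route. For $K$ large enough, error $N^{1-\gamma}$ is NP-hard for every $\gamma>0$, and error $o(N/\log^2N)$ contradicts the exponential time hypothesis (Theorem~\ref{T3}).
\item With a duration limit and arbitrary flight-times, error $\eps_0N$ is NP-hard for some constant $\eps_0>0$ (Theorem~\ref{T4}).
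\end{itemize}
Both lower bounds need only three airports and three legs. The last one also shows that the spread-time problem of ref.~\cite{FMT} has no approximation scheme unless P${}={}$NP. We know of no earlier approximation scheme or constant-factor lower bound for these problems.

The method rests on a difference between the two limits. A leg limit only splits each airport into layers, each of which is an unrestricted local problem. A duration limit closes the chain of connections of a crew into a {\em cycle} of inequalities. With few flight-times, the schedule can be cut into pieces in which these cycles can be opened again. With arbitrary flight-times, the cycles can enforce any system of constraints whose wiring preserves a linear order.

For the last step we need an auxiliary form of the PCP theorem with such a wiring. Having no published source for it, we prove it in full, from Dinur's gap amplification \cite{Dinur} and the monotone expanders of Bourgain and Yehudayoff \cite{BY}. The closest published result we know is the inapproximability, under the exponential time hypothesis, of independent set at bounded twin-width \cite{BDD}.

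Section 2 contains the definitions. The two algorithms are derived in Sections 3 and 4. Hard schedules on three airports are built in Section 5, and the linear lower bound is completed in Section 6. Conclusions are drawn in Section 7.

\section{Restricted Crew Scheduling}

\subsection{The Global Problem}

We use the model of refs.~\cite{long,LPS}, with the period as unit of time. There are $N_a$ airports, one of which is the home-base. Each of the $N$ flights has an origin, a destination, a departure time $t^d\in[0,1)$ and a flight-time $\tau>0$. It arrives at $t^a=(t^d+\tau)\bmod 1$. All data are rational.

A {\bf rotation} is a sequence of distinct flights, each leaving from the airport where the previous one lands. It starts and ends at the home-base and does not visit it in between. A connection from flight $i$ to flight $j$ has the waiting-time
\begin{equation}
t^w_{ij}=(t^d_j-t^a_i)\bmod 1\;\in[0,1).
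\end{equation}
A rotation is {\bf legal} if it has at most $L$ legs, and its flight-times and waiting-times add up to at most $T$.

A {\bf packing} is a set of disjoint legal rotations, and its {\bf energy} $E$ is its total waiting-time. A {\bf solution} is a packing that covers every flight. If one exists, the schedule is {\bf feasible}, and $E^*$ denotes the least energy of a solution. Then $E^*\ge E_0$, where $E_0$ is the sum of the unrestricted ground-state energies of the airports other than the home-base. The schedule is {\bf saturated} if it is feasible and $E^*=E_0$.

\subsection{The Error of an Algorithm}

An algorithm has {\bf error} $e(N)$ if, for every feasible schedule, it returns a packing that leaves at most $e(N)$ flights uncovered and has $E\le E^*+e(N)$.

In Sections 3 and 4, constants and degrees of polynomials may depend on $N_a$ and $L$, and in Section 4 also on $K$. They never depend on $T$ or on the times.

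\section{Analysis for a Leg-Count Limit}

In this section $T=\infty$, and the flight-times are arbitrary.

\subsection{Layers}

Give each flight a label $k\in\{1,\ldots,L\}$, meant as its position in a rotation. Label 1 is used exactly for the flights leaving the home-base, and label $L$ only for flights landing there. The admissible labels thus depend only on the {\em route}, i.e.\ on the origin and destination.

For $k<L$ and an airport $v$ other than the home-base, the {\bf layer} $(v,k)$ consists of the arrivals at $v$ with label $k$ and the departures from $v$ with label $k+1$. The labelling is {\em balanced} if every layer has as many arrivals as departures. A solution is the same thing as a balanced labelling with a pairing of arrivals and departures in each layer. Indeed, labels increase along connections, so every chain starts and ends at the home-base.

Let $H_{vk}(t)$ be the number of arrivals minus the number of departures of the layer in $[0,t]$. A pairing in which $m$ connections cross the end of the period has energy $\sum t^d-\sum t^a+m$. The least possible $m$ is $\max_t(-H_{vk}(t))$, since this many crews waiting at time 0 are necessary and sufficient to serve all departures. This is the classical deficit bound \cite{GG}. The least energy for a balanced labelling is therefore
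\begin{equation}\label{layers}
E=E_1+\sum_{v,k}\max_t\bigl(-H_{vk}(t)\bigr),
\end{equation}
with $E_1$ independent of the labelling.

Now allow fractional labels $x_{fk}\ge0$, with $\sum_kx_{fk}=1$ for each flight $f$. The balance conditions and all $H_{vk}(t)$ are linear in $x$, so minimizing eq.~(\ref{layers}) is a linear program. Let $x$ be an optimum. Its value is at most $E^*$.

\subsection{Rounding in Two Orders}

The flights of one route enter eq.~(\ref{layers}) through only two orders, by departure and by arrival. We round $x$ so that on every initial segment of either order, the total weight of each label changes by at most $L$. The argument combines two-way rounding \cite{Knuth} with rounding digit by digit \cite{LSV}.

Choose $B$ with $N\le 2^B<2N$. Round each $x_{fk}$ up or down to a multiple of $2^{-B}$, keeping $\sum_kx_{fk}=1$. This changes each segment weight by at most 1. Then do the following for $b=B,\ldots,1$.
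\begin{enumerate}
\item Each flight has an even number of labels whose weight is an odd multiple of $2^{-b}$. Divide these labels into couples.
\item For a couple $\{k,k'\}$, list the flights of the route that have it, by departure. Link the first to the second, the third to the fourth, and so on. Do the same by arrival.
\item The links form two matchings, so the flights can be given signs that are opposite across every link. Move weight $2^{-b}$ from $k$ to $k'$, or from $k'$ to $k$, according to the sign.
\end{enumerate}
All weights are now multiples of $2^{1-b}$, and zeros have stayed zero. On an initial segment the changes due to a couple cancel, except for at most one flight. The total change is thus at most $1+(L-1)\sum_b2^{-b}\le L$.

\subsection{Restoring the Balance}

Let $n_{rk}$ be the total weight that $x$ gave to label $k$ on route $r$. Non-negativity, admissibility, the number of flights per route and the balance conditions form a linear system for the $n_{rk}$. Its matrix depends only on $N_a$ and $L$. It has an integer solution, because the schedule is feasible.

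We use the proximity theorem of ref.~\cite{CGST}. Let $A$ be an integer matrix with $p$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Az\le b$ has an integer solution, then it has one within $\ell_\infty$-distance $p\Delta$ of any real solution.

So there is an integer solution $n'$ at bounded distance from $n$, and it can be found by exhaustive search. The rounded labelling has totals within $L$ of $n$. Relabelling a bounded number of flights therefore gives it the totals $n'$, and makes it balanced. Altogether each $H_{vk}(t)$ has changed by a bounded amount, and eq.~(\ref{layers}) gives the first result.

\begin{theorem}\label{T1}
Fix $N_a$ and $L$, and let $T=\infty$. There are a constant $C$ and a polynomial algorithm that returns, for every feasible schedule, a solution with $E\le E^*+C$.
\end{theorem}

For comparison, $E_0$ itself is of order $\sqrt N$ at a random airport with $N$ arrivals \cite{LPS}.

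\section{Analysis for Few Flight-Times}

Now $T$ is arbitrary, and the flight-times take at most $K$ values $\tau_1,\ldots,\tau_K$.

\subsection{Itineraries and Nets}

The {\em kind} of a flight is its route together with its flight-time. The {\bf itinerary} of a rotation is its sequence of kinds. There are boundedly many itineraries with at most $L$ legs.

The {\bf slack} $s$ of an itinerary is $T$ minus its total flight-time, or $L$ if that is smaller. The cap is harmless, since no rotation waits longer than $L$. We discard itineraries of negative slack. By raising $T$ by less than the resolution of the data, we may assume that no slack is zero.

For a rotation with $\ell$ legs, let $u_1\in[0,1)$ be its starting time. Let $u_i-u_1$ be the waiting-time accumulated before leg $i$. Modulo 1, $u_i$ is the departure time of leg $i$ minus a shift fixed by the itinerary. The rotation is legal exactly when
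\begin{equation}\label{cycle}
u_1\le u_2\le\cdots\le u_\ell\le u_1+s .
\end{equation}
Conversely, take distinct flights of the right kinds, and any real representatives $u_i$ of their shifted departure times that obey eq.~(\ref{cycle}). These flights form a legal rotation. Its waiting-time is at most the {\em nominal} value $u_\ell-u_1$.

Consider $n$ flights, coloured with $c$ colours, and a set of allowed itineraries. The {\em profile} of a packing is the vector counting its flights of each colour. A list of packings is an {\bf $\eps$-net} if for every packing $P$ it contains a packing $P'$ with
\begin{equation}
\|\mathrm{profile}(P')-\mathrm{profile}(P)\|_1\le\eps n,\qquad E(P')\le E(P)+\eps n .
\end{equation}
We show that for $0<\eps<1/2$, an $\eps$-net can be computed in time $2^{\poly(c/\eps)}$ times a polynomial in the input length.

The proof is by induction on the number of allowed itineraries. With none, the empty packing is a net. In the inductive step it suffices to produce an $O(\eps)$-net. Let $p$ be an allowed itinerary with the largest slack, and call this slack $s$.

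\subsection{Cutting the Schedule into Pieces}

We first apply ball growing \cite{Awerbuch} on the circle $\R/\Z$. For $r\ge1$ define
\begin{equation}
B_r=\Bigl\{\,y+\sum_{i=1}^Kk_i\tau_i \;:\; |y|\le rs,\ k_i\in\Z,\ |k_i|\le rL\Bigr\}.
\end{equation}
Two departure times in the same rotation differ by an element of $B_1$, and $B_r+B_1\subseteq B_{r+1}$.

The set $B_r$ is covered by $2r(2rL+1)^K$ arcs of length $s$, and $B_1$ contains such an arc. The ratio of measures $|B_r|/|B_1|$ thus grows at most polynomially in $r$. Hence some $r=O(\eps^{-2})$ has $|B_{r+1}|\le(1+\eps)|B_r|$.

The average over $t$ of the number of departures in $t+B_r$ is $n|B_r|$. So for some $t$, the set $t+B_r$ contains a departure, and $t+B_{r+1}$ contains at most $1+\eps$ times as many. Such a $t$ is found by inspecting the breakpoints of these two step functions.

Make the flights departing in $t+B_r$ a {\bf piece}, and discard the other flights departing in $t+B_{r+1}$. Repeat with the flights that remain. In all, at most $\eps n$ flights are discarded. A rotation that avoids them lies entirely in the first piece it meets. Removing the other rotations from a packing changes its profile by at most $L\eps n$, and does not raise its energy. It therefore suffices to treat the pieces separately.

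\subsection{Opening the Cycle}

Let $n$ now be the size of one piece. Its departure times lie in $\poly(1/\eps)$ of the windows $W_k=[ks,(k+1)s)$. The {\bf class} of a legal rotation with itinerary $p$ is the pair $(k,i)$, where $u_1\in W_k$ and $i$ is the last index with $u_i\in W_k$. There are $Q=\poly(1/\eps)$ classes. A sequence $u$ obeys eq.~(\ref{cycle}) and has class $(k,i)$ exactly when
\begin{equation}\label{chain}
ks\le u_{i+1}-s\le\cdots\le u_\ell-s\le u_1\le\cdots\le u_i<(k+1)s .
\end{equation}
The cycle has become a chain. We write it as $w_1\le\cdots\le w_\ell$, with all $w_j\in W_k$.

Fix a class. For each position $j$, a flight offers at most $L$ {\em candidates} for $w_j$, namely the representatives in $W_k$ of its suitably shifted departure time. Put $q=\lfloor\eps n/Q\rfloor$. Mark every $(q+1)$-st candidate of each position, in increasing order and with multiplicity. Mark also a grid of mesh $\eps$.

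The marked points and the open intervals between them are the {\bf cells}. There are $O(Q/\eps)$ cells. An interval cell has length at most $\eps$, and holds at most $q$ candidates of each position. Call a sequence of cells $I_1,\ldots,I_\ell$ {\bf safe} if each $I_j$ either lies to the left of $I_{j+1}$ or is the same single point. Any choice of $w_j\in I_j$ then obeys eq.~(\ref{chain}).

Any packing can be made safe at small cost, by a shift similar to linear grouping \cite{FL}. Suppose it has $h$ rotations in the class. Sort the flights in each position separately, so that $w_j^{(1)}\le\cdots\le w_j^{(h)}$. Sorting preserves the inequalities, so $w_j^{(a)}\le w_{j+1}^{(a)}$. Form the new rotations
\begin{equation}
\bigl(w_1^{(a)},\,w_2^{(a+q)},\,\ldots,\,w_\ell^{(a+(\ell-1)q)}\bigr),\qquad 1\le a\le h-(\ell-1)q .
\end{equation}
If $w_j^{(b)}$ and $w_{j+1}^{(b+q)}$ share a cell, that cell holds the $q+1$ candidates $w_{j+1}^{(b)},\ldots,w_{j+1}^{(b+q)}$, and is a single point. So all new rotations have safe cells.

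At most $Lq$ rotations are lost per class, hence $O(\eps n)$ flights in all. Every retained flight keeps its position and its $u$-value, which is within $2L$ of $ks$. The total nominal waiting-time $\sum[(u_\ell-ks)-(u_1-ks)]$ therefore changes by $O(\eps n)$.

\subsection{A Net for One Piece}

Refine the colouring, so that the colour of a flight also tells its kind and, for each class and position, the cells in which it has a candidate. Each of the latter conditions says that the departure time lies in an arc. So there are $\poly(c/\eps)$ new colours.

A {\bf recipe} consists of a class, a safe sequence of cells, and for each position a new colour of the right kind with a candidate in the prescribed cell. There are $S=\poly(c/\eps)$ recipes. Any distinct flights with the colours of a recipe form a legal rotation. The recipe determines its nominal waiting-time to within $2\eps$.

The list for the piece is built as follows.
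\begin{enumerate}
\item By induction, compute an $\eps$-net for the new colours and the allowed itineraries other than $p$.
\item Choose a member of this net. For each recipe, choose a number of requested rotations that is at most $n$ and a multiple of $\lceil\eps n/S\rceil$.
\item Fill the requests one at a time from the unused flights, skipping any that cannot be filled. Record the resulting packing.
\end{enumerate}
All choices in step 2 are tried. There are at most $(S/\eps+1)^S$ for each member of the net.

To see that this gives an $O(\eps)$-net, take a packing and make its $p$-rotations safe. Choose the member of the net that approximates its other rotations. Request its $p$-rotations, with the number for each recipe rounded down, which loses at most $\eps n$ of them.

The total demand for a colour $\gamma$ now exceeds the supply by at most $\Delta_\gamma$, where $\sum_\gamma\Delta_\gamma\le\eps n$. Each request skipped for lack of $\gamma$ lowers the demand for $\gamma$, so this happens at most $\Delta_\gamma$ times. Thus at most $\eps n$ requests are skipped. The profile is reproduced to within $O(\eps n)$, and the energy is exceeded by at most $O(\eps n)$.

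\subsection{Joining the Pieces}

Place the pieces at the leaves of a balanced binary tree with $h=O(\log N)$ levels. At an inner node, form all unions of one packing from each child. Thin the list at every node as follows. If the node has $n'$ flights below it, divide the profiles into cubes of side $\eps n'/(ch)$, and keep one packing of least energy per cube.

The thinning adds at most $\eps/h$ per flight and level to the error. The lists have length at most $(ch/\eps+1)^c$. Since $h^c\le c!\,e^h$, this is $2^{\poly(c/\eps)}\poly(N)$. The recursion over itineraries has bounded depth, so the induction is complete.

Finally, use one colour and all itineraries. Among the members of the net that cover at least $(1-\eps)N$ flights, return one of least energy.

\begin{theorem}\label{T2}
Fix $N_a$, $L$ and $K$. For schedules with at most $K$ distinct flight-times and any $T$, error $\eps N$ can be achieved in time $2^{\eps^{-C}}$ times a polynomial in the input length. Here $0<\eps<1/2$, and neither the constant $C$ nor the polynomial depends on $\eps$. In particular, error $O(N/\log^{1/C}N)$ can be achieved in polynomial time.
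\end{theorem}

\section{Hard Schedules on Three Airports}

\subsection{Monotone Systems}

A {\bf monotone system} has variables $1,\ldots,n$ with values in an alphabet $\Sigma$, and strictly increasing partial maps $\phi_1,\ldots,\phi_d$ of $\{1,\ldots,n\}$ into itself. For each $a$ and each $y$ in the domain of $\phi_a$, a constraint lists the allowed pairs of values at $y$ and $\phi_a(y)$. Let $V$ be the least number of constraints violated by an assignment. In this section, constants depend only on $d$ and $\Sigma$.

We first pass to clauses. Represent letters by strings of $b\ge1$ bits, every string denoting some letter. Give each $y$ two strings. This makes Boolean variables $(\alpha,y)$ of $2b$ {\em sorts} $\alpha$. We use the following {\em families} of clauses.
\begin{itemize}
\item For each bit, two families of two-literal clauses say that the two strings at $y$ agree in this bit.
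\item For each $a$ and each pair of strings, one family excludes this pair as the first string at $y$ and the second string at $\phi_a(y)$. It has a clause for each $y$ where the constraint forbids the pair.
\end{itemize}
If $V=0$ the clauses are satisfiable. In general, at least $V/d$ clauses fail. To see this, read an assignment from the first strings. Each violated constraint gives a failing clause of its own, or a disagreement at $\phi_a(y)$.

There are boundedly many families, and each involves a sort at most once. For each family $\beta$, choose strictly increasing maps $\iota_{\beta\alpha}:\{1,\ldots,n\}\to\{1,\ldots,2n\}$, one for each of its sorts, that send all variables of a clause to the same number. They are obtained by merging two copies of $\{1,\ldots,n\}$, with $y$ identified with $\phi_a(y)$, or with $y$ for the agreement clauses. If $\phi_a$ is the restriction of a translation $y\mapsto y+o$ with $0\le o\le n$, we take $y\mapsto y+o$ for the first string and the identity for the second.

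\subsection{A Graph of Tori}

The next step is a variant of Holyer's construction \cite{Holyer}. Let $m$ be a large constant divisible by 3. Triangulate the torus $\Z_m^2$ with edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Its only triangles are the {\em faces}
\[
\mbox{white: }\{v,\,v+(1,0),\,v+(1,1)\},\qquad \mbox{black: }\{v,\,v+(0,1),\,v+(1,1)\}.
\]
Every edge lies in one white and one black face. Give the vertex $(i,j)$ the {\em stage} $i+j\bmod3$, and direct each edge from a stage to the next. Every face is then a directed cycle.

For each sort $\alpha$ and each family $\beta$ involving it, select a face as a {\bf port}. The port is white if the literal is positive, and black if it is negative. The ports of a sort are taken at mutual distance at least 3. Vertices outside the ports are {\em private}. The faces that are not ports remain connected across edges, since every port is surrounded by a ring of them.

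The graph $G$ is built in three steps.
\begin{enumerate}
\item Take a copy of the torus for each Boolean variable $(\alpha,y)$.
\item For each $\beta$ and $z$, glue together the $\beta$-ports of all copies with $\iota_{\beta\alpha}(y)=z$. Vertices of equal stage are identified, and the edges are kept as parallel edges.
\item If the family has a clause at $z$, delete one copy of each of the three port edges.
\end{enumerate}
Every vertex of $G$ has equal in-degree and out-degree.

Each vertex gets a {\bf zone} and a {\bf coordinate}. A private vertex $v$ of the copy $(\alpha,y)$ has zone $(\alpha,v)$ and coordinate $y$. A port vertex has zone $(\beta,\mbox{stage})$ and coordinate $z$. Different vertices of one copy lie in different zones. For fixed $\alpha$ and any vertex of the torus, the coordinate is strictly increasing in $y$.

\subsection{The Schedule}

Number the zones $1,\ldots,Z$, where $Z$ is a constant, and put
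\[
\theta(v)=2n\,(\mathrm{zone}(v)-1)+\mathrm{coordinate}(v),\qquad \eta=\frac1{100\,nZ}.
\]
The airports are $0,1,2$, with $0$ the home-base. An edge $v\to v'$, with $v$ of stage $i\in\{0,1,2\}$, becomes a flight from airport $i$ to airport $i+1\bmod 3$, with
\begin{equation}\label{times}
t^d=\frac i4+(2\theta(v)+1)\eta,\qquad t^a=\frac{i+1}4+2\theta(v')\eta .
\end{equation}
The terms in $\eta$ are at most $1/20$. We take $L=3$ and $T=3/4$.

Every rotation consists of three edges $v_i\to v_i'$, $i=0,1,2$. A connection that crosses the end of the period alone takes longer than $T$. Without one, the duration is $3/4+(2\theta(v_2')-2\theta(v_0)-1)\eta$. So the rotation is legal exactly when
\begin{equation}\label{three}
\theta(v_i')\le\theta(v_{i+1})\qquad\mbox{for all } i\bmod 3 .
\end{equation}
In particular every face is legal. Both of its waiting-times equal $\eta$, which is the least possible for any connection.

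Suppose $V=0$, and take a satisfying assignment of the clauses. Use the white faces of the true variables and the black faces of the false ones. For each clause, leave out the port of one true literal. This covers every edge of $G$ once, so the schedule is saturated.

\subsection{Reading Off an Assignment}

Now take any packing, with $u$ flights uncovered. Give an edge $v\to v'$ the weight $\mathrm{zone}(v)-\mathrm{zone}(v')$. The weights of all edges add up to zero, because in-degrees equal out-degrees. By eq.~(\ref{three}), a legal rotation has a non-negative integer weight. The uncovered edges have total weight at least $-Zu$, so at most $Zu$ rotations have positive weight.

A legal rotation of weight zero runs around a face. To prove this, note that $v_i'$ and $v_{i+1}$ then lie in the same zone for each $i$. Note also that an edge between two port zones stays within one family and preserves the coordinate. If all three zones are port zones, eq.~(\ref{three}) makes all coordinates equal, and the rotation is a glued port.

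Otherwise one zone is private, say $(\alpha,v)$. The edge entering it and the edge leaving it lie in copies $(\alpha,y_1)$ and $(\alpha,y_2)$, with $y_1\le y_2$. There are two cases for the third edge.
\begin{itemize}
\item It has a private end. Then it lies in a copy $(\alpha,y_3)$, and eq.~(\ref{three}) gives $y_2\le y_3\le y_1$.
\item It is a port edge of a family $\beta$, with coordinate $z$. Then eq.~(\ref{three}) gives $\iota_{\beta\alpha}(y_2)\le z\le\iota_{\beta\alpha}(y_1)$.
\end{itemize}
In both cases equality holds throughout, and the rotation is a face of $(\alpha,y_1)$.

Thus all but $(3Z+1)u$ edges are covered by faces. Call a copy {\em clean} if all its non-port edges are so covered. Such an edge has a private end, and can only be covered by one of its own two faces. In a clean copy, exactly one of any two adjacent non-port faces is therefore used. By connectedness, the non-port faces used are all the white ones or all the black ones. Set the variable true in the first case and false in the second. Unclean copies get arbitrary values.

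A false literal with a clean copy uses the three faces adjacent to its port, and hence one copy of each port edge. A clause with $k$ literals has only $k-1$ such copies. Every failing clause therefore involves an unclean copy. There are at most $(3Z+1)u$ of those, each in boundedly many clauses, so $V=O(u)$.

Finally, if all $\phi_a$ are translations, then $\theta(v')-\theta(v)$ depends only on the sort and on the edge of the torus. We have proved the following.

\begin{lemma}\label{L1}
Fix $d$ and $\Sigma$. There is a constant $C$ such that a monotone system can be turned in polynomial time into a schedule with $N_a=L=3$, $T=3/4$ and $n\le N\le Cn$, with these properties. If $V=0$, the schedule is saturated. Every packing leaves at least $V/C$ flights uncovered. If all $\phi_a$ are restrictions of non-negative translations, there are at most $C$ distinct flight-times.
\end{lemma}

\subsection{The Lower Bound for Few Flight-Times}

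Take a 3-SAT formula with $k$ variables and $k$ clauses, padding if necessary. In a $k\times k$ array, let entry $(i,j)$ hold two bits. The first is a value for variable $j$, required to be constant along the column. The second tells whether clause $i$ is satisfied by the values in entries $(i,1),\ldots,(i,j)$. It is checked against the previous entry, and must be true for $j=k$.

Write $M$ copies of the array one after another, row by row. This is a monotone system with $n=Mk^2$, whose maps are translations by $0$, $1$ and $k$. It has $V=0$ if the formula is satisfiable, and $V\ge M$ otherwise. By Lemma~\ref{L1}, an algorithm with error below $M/C$ decides the formula.

For $M=k^{\lceil3/\gamma\rceil}$ we have $N^{1-\gamma}=o(M)$. For $M=2^{\lceil\gamma k\rceil}$ we have $N/\log^2N=O(M/\gamma^2)$. So a polynomial algorithm with error $o(N/\log^2N)$ would decide the formula in time $2^{O(\gamma k)}$ for every $\gamma>0$. The exponential time hypothesis excludes this, by the sparsification lemma \cite{IPZ}.

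\begin{theorem}\label{T3}
There is a constant $K_0$ such that the following holds for saturated schedules with $N_a=L=3$, $T=3/4$ and at most $K_0$ distinct flight-times. Unless {\rm P${}={}$NP}, no polynomial algorithm has error $N^{1-\gamma}$ for any $\gamma>0$. Under the exponential time hypothesis, none has error $o(N/\log^2N)$.
\end{theorem}

\section{Analysis for Arbitrary Flight-Times}

It remains to find hard monotone systems in which $V$ is either zero or proportional to $n$. Gap amplification composes many maps, and composition shrinks the domains of partial maps. We therefore amplify inside a group of permutations, and make these increasing only at the end.

Every transformation below takes polynomial time and preserves satisfiability, by the intended assignment. The letter $c$ now denotes positive constants, not always the same.

\subsection{Triangular Systems}

A {\bf tower} of depth $m$ is a product $X=\Z_{n_1}\times\cdots\times\Z_{n_m}$. A permutation $g$ of $X$ is {\bf triangular} if
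\begin{equation}\label{tri}
(gx)_i=x_i+\sigma_i(x_1,\ldots,x_{i-1})\pmod{n_i}
\end{equation}
for some functions $\sigma_i$. These permutations form a group that contains the translations.

A {\bf triangular system} has a variable for each $x\in X$, and a list of $J$ triangular permutations $g_j$, called {\em types}. For each $(j,x)$ it has a set $R_{jx}$ of allowed pairs of values at $x$ and $g_jx$. Its {\bf gap} is the least fraction of these constraints violated by an assignment.

Call a list of partial maps $h_i$ of a set $I$ {\em expanding} if every $S\subset I$ with $|S|\le|I|/2$ separates at least $c|S|$ of the pairs $(j,h_ij)$. We use the following published results.
\begin{enumerate}
\item[(F1)] For some fixed alphabet, it is NP-hard to tell whether a set of binary constraints on $n$ variables, each occurring boundedly often, is satisfiable or has at least $cn$ violations under every assignment \cite{ALMSS,Dinur}.
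\item[(F2)] For $n=2^k$ and $h=2k-1$, there are bit positions $b_1,\ldots,b_h$ such that every permutation of $\{0,\ldots,n-1\}$ factors efficiently as $\rho_h\cdots\rho_1$, where the permutation $\rho_i$ alters at most bit $b_i$ \cite{Benes}.
\item[(F3)] For a finite group $X$, one can find in time $\poly(|X|)$ a symmetric list of $O(\log|X|)$ elements whose Cayley graph has normalized second eigenvalue at most $1/2$ \cite{WX}.
\item[(F4)] There is a fixed regular graph from which an infinite sequence of successive 2-lifts, with a uniform spectral gap, can be computed in time polynomial in their size \cite{BL}.
\item[(F5)] For all large $J$, one can compute in polynomial time a bounded number of strictly increasing partial maps $h_i$ of $\{1,\ldots,J\}$ such that $|\bigcup_ih_i(S)|\ge(1+c)|S|$ whenever $|S|\le J/2$ \cite{BY}. In particular, they are expanding.
\item[(F6)] If $f:\F_2^k\to\F_2$ violates $f(u+v)=f(u)+f(v)$ for a fraction $\rho$ of the pairs, then $f$ differs from a linear function on at most a fraction $\rho$ of the points \cite{BCHKS}.
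\end{enumerate}

Fact (F4) gives a bounded expanding list of triangular permutations on each tower $\Z_{n_0}\times\Z_2^k$, where $\Z_{n_0}$ is the vertex set of the fixed graph. For each $a\in\Z_{n_0}$, map the fibre over $v$ to the fibre over $v+a$. Follow the lifted edges if $v$ and $v+a$ are adjacent, and otherwise keep the binary digits. These $n_0$ maps are triangular and contain all edges of the lift.

\subsection{Clouds}

The number of types is reduced by the construction of ref.~\cite{PY}. That it respects monotonicity was observed in ref.~\cite{DW}.

Let the types $g_j$ be partial injections, indexed by a set $I$ that carries a bounded expanding list $h_i$. Replace each variable $x$ by the {\em cloud} of copies $(j,x)$, $j\in I$. Impose
\begin{equation}\label{cloudmaps}
R_{jx}\ \mbox{ along }\ (j,x)\mapsto(j,g_jx),\qquad \mbox{equality along }\ (j,x)\mapsto(h_ij,x).
\end{equation}
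This uses boundedly many maps. They are triangular on $I\times X$ if the $g_j$ and $h_i$ are triangular. They are increasing in lexicographic order if the $g_j$ and $h_i$ are increasing.

Given an assignment $A'$ to the copies, let $A(x)$ be a most frequent value in the cloud of $x$. Let $\nu$ be the total number of copies that dissent. A dissenting value occupies at most half of its cloud, so at least $c\nu$ equalities fail. Each copy lies in at most two of the other constraints, so at least $V(A)-2\nu$ of those fail. Here $V(\cdot)$ counts violations. It follows that
\begin{equation}\label{cloud}
V(A')\ge c\,\bigl(\nu+V(A)\bigr).
\end{equation}

\subsection{A Logarithmic Gap}

We start from (F1) and use a routing network, as in ref.~\cite{PS}. Pad $n$ to a power of two. Divide the constraints into boundedly many matchings, and extend these, with trivial constraints, to permutations $\pi_a$ of $\Z_n$. Factor $\pi_a=\rho_{ah}\cdots\rho_{a1}$ by (F2). Let $\pi_0$ and all $\rho_{0i}$ be the identity.

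On the tower $\Z_{h+1}\times\Z_n$, let each variable have one slot for each $a$. Require the following.
\begin{itemize}
\item All slots at $(0,x)$ are equal.
\item Slot $a$ at $(i-1,x)$ equals slot $a$ at $(i,\rho_{ai}x)$, for $1\le i\le h$.
\item Slots $a$ and $0$ at $(h,\pi_ax)$ obey the original constraint on $(x,\pi_ax)$.
\end{itemize}
These conditions fit into three triangular types, $(i-1,x)\mapsto(i,x+e2^{b_i})$ with $e\in\{0,\pm1\}$, completed by $(h,x)\mapsto(0,x)$.

Read an assignment from layer $0$. Each original constraint it violates forces a violation along one of two paths. Each new constraint lies on boundedly many such paths. The unsatisfiable case therefore has gap at least $c/\log n$.

\subsection{Amplifying the Gap}

We now carry out one round of Dinur's amplification \cite{Dinur} within triangular systems. The input has gap $\delta$, a bounded alphabet $\Sigma$, and boundedly many types. The round has an integer parameter $t$, on which the constants $c$ do not depend.

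\medskip\noindent{\bf Expansion.}
Add the translations of (F3) as types with trivial constraints. Repeat types so that the old and the new ones are equally many. Pad with identity maps until the number of types is $J=n_02^k=O(\log|X|)$. Then form clouds over $I=\Z_{n_0}\times\Z_2^k$. By eq.~(\ref{cloud}) the gap is at least $c\delta$.

The new graph is an expander. To see this, apply eq.~(\ref{cloud}) with all constraints replaced by equalities, and with $A'$ the indicator of a set $S'$. Then $A$ is the indicator of some $S\subseteq X$, and the number of pairs separated by $S'$ is at least
\[
c\,\bigl(\nu+J\min(|S|,|S^c|)\bigr)\ \ge\ c\,\min(|S'|,|S'^c|).
\]
Add the inverses of all types, and then double the list with identity maps, all with trivial constraints. The number $d$ of types is now an absolute constant. By Cheeger's inequality, the random walk operator has norm at most a constant $\lambda<1$ on functions of mean zero.

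\medskip\noindent{\bf Powering.}
We use walks of random length, following ref.~\cite{RS}. The new value at $x$ is an {\em opinion} on the old value at every point within $2t$ steps of $x$. A new type is a length $\ell\in\{1,\ldots,2t\}$ together with a word of $2t$ old types. The word defines a walk $x=x_0,\ldots,x_{2t}$, and the type is the triangular map $x_0\mapsto x_\ell$. The opinions at $x_0$ and $x_\ell$ must agree on $x_0,\ldots,x_\ell$, and obey the constraints of these $\ell$ steps.

Given opinions, let $A(v)$ be the most probable opinion on $v$ at the end of a random walk from $v$, with length uniform in $\{0,\ldots,t-1\}$. Its probability is at least $1/|\Sigma|$. Let $F$ be the set of constraints violated by $A$, and $\mu\ge c\delta$ its density.

For a random new constraint, let $Y$ count the steps $i$ such that
\begin{itemize}
\item $i-1$ and $\ell-i$ lie in $\{0,\ldots,t-1\}$, and step $i$ belongs to $F$;
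\item the opinions of $x_0$ on $x_{i-1}$ and of $x_\ell$ on $x_i$ both agree with $A$.
\end{itemize}
The constraint fails if $Y>0$. Given $\ell$, $i$ and the step, the two remaining parts of the walk are independent random walks. Summing over their lengths gives
\[
\langle Y\rangle\ge\frac1{2t}\cdot\frac{t^2\mu}{|\Sigma|^2}.
\]
The probabilities that a step into $v$, or out of $v$, belongs to $F$ are functions of $v$ with mean $\mu$ and mean square at most $\mu$. Two steps with $k$ steps between them are thus both in $F$ with probability at most $\mu^2+\lambda^k\mu$. Bounding $Y$ by the number of all $2t$ steps that belong to $F$, we get
\[
\langle Y^2\rangle\le2t\mu+4t^2\mu^2+\frac{4t\mu}{1-\lambda}.
\]
The new gap is at least $\langle Y\rangle^2/\langle Y^2\rangle\ge c\min(t\delta,1)$.

\medskip\noindent{\bf Reducing the alphabet.}
Let the present system have alphabet $\Gamma$, types $g_j$ with $j\in\Z_J$, and constraints $R_{jx}$. We use the long code \cite{BGS}. Let $U$ be the ring of functions $\Gamma^2\to\F_2$, viewed as a tower of binary digits. For each $(j,x,w)\in\Z_J\times X\times U$ take a bit $H_{jx}(w)$, intended to be $w(A(x),A(g_jx))$.

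A new type is a choice of $r\in\Z_J$, $u,v\in U$ and $f:\Gamma\to\F_2$. Put $f_1(a,b)=f(a)$ and $f_2(a,b)=f(b)$. At the point $(j,x,w)$, write $H=H_{jx}$ and $\partial H(u)=H(w+u)-H(w)$, and require
\begin{gather}
\partial H(u+v)=\partial H(u)+\partial H(v),\quad \partial H(uv)=\partial H(u)\,\partial H(v),\quad \partial H(1_{R_{jx}})=1,\label{own}\\
\partial H(f_1)=\partial H_{j+r,\,x}(f_1),\qquad \partial H(f_2)=\partial H_{j+r,\,g_jx}(f_1).\label{cross}
\end{gather}
This constraint reads 12 bits. For a fixed type, the position of each bit is a triangular permutation of $(j,x,w)$.

Call a table $H$ {\em good} if eq.~(\ref{own}) fails with probability at most $\rho=1/30$. Apply (F6) at a best choice of $w$. It shows that a good $H$ is $\rho$-close to an affine function, with linear part $\Lambda$ say. For each fixed $u$, we then have $\partial H(u)=\Lambda(u)$ except with probability $2\rho$.

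The bilinear form $\Lambda(uv)-\Lambda(u)\Lambda(v)$ is non-zero with probability at most $7\rho<1/4$, so it vanishes. Likewise $\Lambda(1_{R_{jx}})=1$. Hence $\Lambda$ is evaluation at a point $(a_{jx},b_{jx})\in R_{jx}$. Suppose the three tables in eq.~(\ref{cross}) are good, but $a_{jx}\ne a_{j+r,x}$ or $b_{jx}\ne a_{j+r,g_jx}$. Then eq.~(\ref{cross}) fails with probability at least $1/2-4\rho>1/3$.

If a fraction $\mu$ of the new constraints fails, at most a fraction $30\mu$ of the tables is not good. Choose $i$ at random and put $A(x)=a_{ix}$ where this is defined. Taking $r=i-j$, we see that $A$ violates on average at most a fraction $3\cdot30\mu+3\mu$ of the $R_{jx}$. The gap has dropped by a factor of at most 93.

\medskip\noindent{\bf Returning to pairs.}
Rename the present tower $X$ and its set of types $\Z_J$. The constraint $(j,x)$ reads the bits at $g_{j1}x,\ldots,g_{j,12}x$. Take a variable in $\{0,1\}^{12}$ for each $(j,x)\in\Z_J\times X$, intended to hold these bits. For $r\in\Z_J$ and $1\le k,k'\le12$, use the triangular type
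\[
(j,x)\mapsto\bigl(j+r,\ g_{j+r,k'}^{-1}\,g_{jk}\,x\bigr).
\]
Require that the first variable satisfy the constraint $(j,x)$, and that its bit $k$ equal bit $k'$ of the second.

To decode, choose $(i,k')$ at random and give $y$ the value of bit $k'$ at $(i,g_{ik'}^{-1}y)$. If this violates $(j,x)$, then the type $(i-j,k,k')$ fails at $(j,x)$ for some $k$. The gap has dropped by a factor of at most 12.

\medskip
The whole round turns the gap $\delta$ into at least $c\min(t\delta,1)$. Fix $t\ge2/c$, with $c$ valid both for the initial alphabet and for $\{0,1\}^{12}$. The output has the latter alphabet, and a number of types that depends only on $t$ and the input alphabet. A round multiplies $|X|$ by $O(\log|X|)$, and adds $O(\log\log|X|)$ to the depth. After $O(\log\log n)$ rounds, the unsatisfiable case has gap at least a constant $\delta_0$, and
\begin{equation}\label{depth}
|X|=n^{1+o(1)},\qquad m=O\bigl((\log\log n)^2\bigr).
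\end{equation}

\subsection{Unrolling the Tower}

A triangular permutation fails to be increasing only because its digits wrap around. We remove this by giving each digit room to overflow. Put $R=\lceil8m/\delta_0\rceil$. For $x\in X$ and $z\in\Z^m$, write $[x,z]$ for the integer vector with components $x_i+n_iz_i$, where $0\le x_i<n_i$. The new variables are the points $[x,z]$ with $z$ in the box $\{0,\ldots,R^2-1\}^m$, in lexicographic order. Each is intended to carry the value of $x$.

Write a type $g$ as in eq.~(\ref{tri}), with $0\le\sigma_i<n_i$. For $u\in\Z^m$, let $y=[x,z]$ be moved by
\[
y_i\mapsto y_i+\sigma_i(x_1,\ldots,x_{i-1})+n_iu_i .
\]
This map is strictly increasing, because two vectors that first differ in component $i$ get equal shifts in components $1,\ldots,i$. It sends $[x,z]$ to $[gx,\,z+u+e(x)]$, where $e(x)\in\{0,1\}^m$ records the overflows.

A new type is an old type $g_j$ together with $a,a'\in\{0,\ldots,R-1\}^m$, and uses this map with $u=a'-a$. Whenever a point and its image are both variables, impose $R_{jx}$ on them. If $g_jx=x$, impose it instead on the value at the first point, taken twice.

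Consider an assignment to the new variables. Choose $z$ uniformly in the box, and independent uniform vectors $a_x\in\{0,\ldots,R-1\}^m$. Give $x$ the value at $[x,z+a_x]$, or any value if this is not a variable. For $g_jx\ne x$, the constraint $(j,x)$ is then evaluated on a pair of copies distributed as
\[
(z+a,\ z+a').
\]
This pair leaves the box with probability at most $2m/R$. A random new constraint over $(j,x)$ uses the pair
\[
(z,\ z+a'-a+e(x)).
\]
Shifting $z$ by $a$ changes its law by at most $m/R$ in total variation. So does shifting $a'$ by $e(x)$. The old constraint thus fails with probability at most $4m/R$ above that of the new one, where an absent constraint counts as satisfied. The same bound holds if $g_jx=x$. In that case only the first copy matters, $e(x)=0$, and the new constraint is absent with probability at most $m/R$.

Since $4m/R\le\delta_0/2$, at least a fraction $\delta_0/2$ of all pairs of a new type and a new variable is violated in the unsatisfiable case. The numbers of types and of variables have each grown by a factor $R^{2m}$, which is $n^{o(1)}$ by eq.~(\ref{depth}).

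Finally, form clouds with the maps of (F5), repeating the list of types if it is too short. The maps in eq.~(\ref{cloudmaps}) are increasing and boundedly many. By eq.~(\ref{cloud}), the number of violations is proportional to the number of copies.

\begin{lemma}\label{L2}
There are $d$, $\Sigma$ and $c>0$ for which it is NP-hard to distinguish monotone systems on $n$ variables with $V=0$ from those with $V\ge cn$.
\end{lemma}

\subsection{The Linear Lower Bound}

Lemmas~\ref{L1} and \ref{L2} together give the last result.

\begin{theorem}\label{T4}
There is a constant $\eps_0>0$ such that, for $N_a=L=3$ and $T=3/4$, it is NP-hard to distinguish saturated schedules from schedules in which every packing leaves more than $\eps_0N$ flights uncovered. Hence no polynomial algorithm has error $\eps_0N$, unless {\rm P${}={}$NP}.
\end{theorem}

Three legs are necessary, since for $L\le2$ the problem is an assignment problem.

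In the spread-time problem of ref.~\cite{FMT} there are no airports. Given time intervals are to be divided among as few crews as possible. The intervals of a crew must be disjoint and fit in a window of length $T$.

Regard the flights of eq.~(\ref{times}) as such intervals. Those of equal stage overlap, so a crew takes at most three. It takes three only if they form a legal rotation. In the first case of Theorem~\ref{T4}, $N/3$ crews suffice. In the second, fewer than $(1-\eps_0)N/3$ crews take three intervals, so more than $(1+\eps_0/2)N/3$ crews are needed.

\begin{corollary}
Fixed job scheduling with a spread-time constraint is NP-hard to approximate within the factor $1+\eps_0/2$.
\end{corollary}

\section{Conclusions}

For a fixed number of airports and a fixed leg limit, the two limits on a rotation differ sharply in difficulty. The leg limit alone costs a polynomial algorithm only a bounded number of excitation levels, however many flights there are.

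The cost of the duration limit depends on the flight-times. If they take boundedly many values, the error is a vanishing fraction of $N$. Under the exponential time hypothesis, this fraction can in general vanish no faster than a power of $1/\log N$. If they are arbitrary, a finite fraction of the flights is lost already on three airports, unless P${}={}$NP. This happens on saturated schedules, so the existence of a legal ground-state does not make one easy to approach.

These are worst-case statements. The hard schedules use very finely resolved times, and do not conflict with the good performance of heuristics reported in ref.~\cite{long}. The constants in Theorems~\ref{T1} and \ref{T2} are not meant to be practical. We have not determined the exact power of $\log N$ in the middle regime, nor treated a leg limit that grows with $N$.

\end{document}
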